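\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\title{A short proof of the higher-order expansions\\ for powered normal extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~Let $M_n$ be the maximum of $n$ independent standard normal
variables, and fix $t>0$. Zhou and Ling (2016) found two correction terms to the
Gumbel limit for the distribution and the density of $|M_n|^t$ under Hall's
normalization. We give a short, self-contained proof of both expansions, with the
same coefficients and remainders, uniformly on compact sets. The normalized tail
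is a smooth function of one small parameter, so its expansion can be read off
from that of its derivative, which is an elementary function. The asymptotic
series of the Mills ratio is not used.

{\bf Keywords.}~~Gumbel law; normal maxima; powered extremes; Taylor's formula.

{\bf MSC:}~~Primary 62E20; secondary 60G70, 41A60.
\end{quote}

\section{Introduction}\label{sec1}

Write $\Phi$ and $\phi$ for the standard normal distribution function and
density, and $M_n$ for the largest of $n$ independent observations from $\Phi$.
After an affine normalization, $M_n$ converges in law to the Gumbel distribution
$\Lambda(x)=\exp(-e^{-x})$. The convergence is slow: Hall (1979) showed that the
best rate is $1/\log n$, and Nair (1981) obtained expansions of the distribution
and the moments. Hall (1980) then considered $|M_n|^t$ for fixed $t>0$. Define
$b_n>0$ by
\begin{equation}\label{bn}
n\phi(b_n)=b_n,\qquad\text{that is,}\qquad 2\pi b_n^2e^{b_n^2}=n^2,
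\end{equation}
so that $b_n^2\sim2\log n$, and put
\begin{equation}\label{cn}
c_n=tb_n^{t-2}-2b_n^{-2}\I{t=2},\qquad d_n=b_n^t-2b_n^{-2}\I{t=2},
\end{equation}
where $\I{\cdot}$ is an indicator. For each $x\in\R$, Hall identified the limit
\begin{equation}\label{hall}
\lim_{n\to\infty}b_n^{2+2\I{t=2}}
\Big(\pk{|M_n|^t\le c_nx+d_n}-\Lambda(x)\Big).
\end{equation}
Zhou and Ling (2016) found the next term, together with the corresponding
expansion of the density. Li and Peng (2018) used their result to expand the
moments. Related expansions are given by Lu and Peng (2019) for powered order
statistics of general error distributions, and by Huang et al.\ (2020) for
Maxwell samples.

The purpose of this note is to simplify the proof of the two theorems of Zhou and
Ling. Both depend on the normalized tail
\begin{equation}\label{Tn}
T_n(x)=n\big(1-\Phi(g_n(x))\big),\qquad g_n(x)=(c_nx+d_n)^{1/t}.
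\end{equation}
Zhou and Ling expand the Mills ratio, substitute expansions of several powers of
$g_n$, and multiply by expansions of $\phi(g_n)$ and $1/g_n$. This is done once
for $t\ne2$ and once for $t=2$, and it takes up most of their proof. Lu and Peng
follow the same scheme. For the density, Zhou and Ling also expand $T_n'$, which
is much easier because $T_n'$ is elementary.

Our observation is that this last computation is the only expansion of the normal
law that is needed. The tail $T_n(x)$ is a smooth function of $(b_n^{-2},x)$, and
its Taylor coefficients in $b_n^{-2}$ have the form $e^{-x}Q(x)$ with $Q$ a
polynomial. The matching coefficient of $-T_n'$ is $e^{-x}(Q-Q')$, and $Q-Q'$
determines $Q$.

The other ingredients are known. The integral \eqref{T} below is a classical
Laplace form of the normal tail. Zhou and Ling start from a variant of it to
obtain the Mills series, and expanding such integrals is the idea of Watson's
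lemma (see Olver (1974)). Formula \eqref{qexp} is their Lemma 3.3, which we prove
again by taking logarithms. Replacing $(1-T_n/n)^n$ by $e^{-T_n}$ is the usual
Poisson approximation; see, e.g., Piterbarg and Scherbakova (2020). No result of
these works is assumed in the proofs.

The theorems are stated in Section \ref{sec2} and proved in Section \ref{sec3}.

\section{Main Results}\label{sec2}

All coefficients are built from four polynomials. For $t\ne2$ let
\begin{align*}
p_1&=(1-t)x+\tfrac{t-2}{2}x^2, &
p_2&=\tfrac{(1-t)(1-2t)}{2}x^2+\tfrac{5(1-t)(t-2)}{6}x^3+\tfrac{(t-2)^2}{8}x^4,\\
P_1&=-1-x+\tfrac{t-2}{2}x^2, &
P_2&=3+3x+\tfrac32x^2+\tfrac{(2-t)(2t+1)}{6}x^3+\tfrac{(t-2)^2}{8}x^4,
\end{align*}
and for $t=2$ let
\begin{align*}
p_1&=\tfrac12+x+x^2, & p_2&=-\big(\tfrac13+2x+2x^2+\tfrac43x^3\big),\\
P_1&=\tfrac72+3x+x^2, & P_2&=-\big(\tfrac{43}3+14x+6x^2+\tfrac43x^3\big).
\end{align*}
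In both cases define the following functions of $(t,x)$:
\begin{align}
k_1&=-P_1, & k_2&=-P_2+\tfrac12\I{t\ne2}e^{-x}P_1^2,\label{k}\\
\varpi&=p_1+e^{-x}k_1, & \tau&=p_2+e^{-x}k_2+\I{t\ne2}e^{-x}p_1k_1.\label{tau}
\end{align}
Written out, these are term for term the functions $k_1,k_2,\varpi,\tau$ of Zhou
and Ling (2016).

\begin{theorem}\label{thm1}
Let $M_n$ be the maximum of $n$ independent $N(0,1)$ variables, fix $t>0$, and
take $b_n,c_n,d_n$ from \eqref{bn} and \eqref{cn}. As $n\to\infty$, uniformly for
$x$ in any compact subset of $\R$,
\[
\pk{|M_n|^t\le c_nx+d_n}=\Lambda(x)+b_n^{-2-2\I{t=2}}\Lambda'(x)
\Big(k_1(t,x)+b_n^{-2}k_2(t,x)+O(b_n^{-4})\Big).
\]
\end{theorem}

\begin{remark}
In particular, the limit \eqref{hall} equals $\Lambda'(x)k_1(t,x)$, and it is
approached with error $O(1/\log n)$ for every fixed $t>0$ and $x\in\R$.
\end{remark}

The density has an expansion of the same shape.

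\begin{theorem}\label{thm2}
In the setting of Theorem \ref{thm1}, and with the same uniformity,
\[
\frac{d}{dx}\pk{|M_n|^t\le c_nx+d_n}=\Lambda'(x)\Big(1+b_n^{-2-2\I{t=2}}
\big(\varpi(t,x)+b_n^{-2}\tau(t,x)+O(b_n^{-4})\big)\Big).
\]
\end{theorem}

\begin{remark}
Lemma \ref{lem1} and \eqref{poisson} below also show that, on compact sets, the
distribution function and the density have expansions to every order in
$b_n^{-2}$. We compute only the terms displayed above.
\end{remark}

\section{Proofs}\label{sec3}

Fix $t>0$ and a compact interval $J$ of positive length. Throughout, $x\in J$,
all $O$-terms are uniform on $J$, and $n$ is so large that $c_n>0$ and
$c_nx+d_n>0$ on $J$. We write
\[
\ep=b_n^{-2},\qquad \eta=\ep^{1+\I{t=2}}.
\]
The first lemma gives the form of the expansion of $T_n$ without computing it.
The second identifies the coefficients.

\begin{lemma}\label{lem1}
There are polynomials $Q_0,Q_1,\dots$, depending only on $t$, such that for every
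$m\ge1$
\[
T_n(x)=e^{-x}\sum_{j<m}\ep^jQ_j(x)+O(\ep^m),\qquad
-T_n'(x)=e^{-x}\sum_{j<m}\ep^j\big(Q_j(x)-Q_j'(x)\big)+O(\ep^m).
\]
\end{lemma}

\noindent{\bf Proof.}~~By \eqref{cn} we have $g_n(x)^2=b_n^2+2u$, where
\begin{equation}\label{u}
u=u(\ep,x)=
\begin{cases}
\dfrac{(1+t\ep x)^{2/t}-1}{2\ep}
 =\displaystyle\int_0^x(1+t\ep y)^{2/t-1}\,dy, & t\ne2,\\[2ex]
x-\ep(1+x), & t=2.
\end{cases}
\end{equation}
In both cases $u$ is smooth near $\{0\}\times J$, $u(0,x)=x$, and every
$\ep$-derivative of $u$ at $\ep=0$ is a polynomial in $x$. By \eqref{bn},
$n\phi(y)=b_ne^{-(y^2-b_n^2)/2}$. Hence the substitution $y^2=b_n^2+2(u+s)$ in
$T_n(x)=\int_{g_n(x)}^\infty n\phi(y)\,dy$ gives
\begin{equation}\label{T}
T_n(x)=T(\ep,x):=\int_0^\infty\frac{e^{-(u+s)}}{\sqrt{1+2\ep(u+s)}}\,ds .
\end{equation}

Now regard $\ep$ as a real variable in $[0,\ep_0]$, with $\ep_0>0$ so small that
$u$ is smooth and $1+2\ep u\ge\frac12$ on $[0,\ep_0]\times J$. On this rectangle,
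each partial derivative of the integrand in $(\ep,x)$ is bounded by $e^{-s}$
times a polynomial in $s$. So we may differentiate under the integral sign, and
$T$ is $C^\infty$ on the closed rectangle. At $\ep=0$ the square root equals $1$
and $u=x$, so by the chain rule the $j$th $\ep$-derivative of the integrand there
is $e^{-x-s}$ times a polynomial in $(x,s)$. Integrating in $s$ gives
$\partial_\ep^jT(0,x)=j!\,e^{-x}Q_j(x)$ with $Q_j$ a polynomial. Since mixed
partial derivatives commute, the two claims are Taylor's formula in $\ep$ for $T$
and for $-\partial_xT$. \qed

\begin{lemma}\label{lem2}
As $n\to\infty$,
\begin{align}
-T_n'(x)&=e^{-x}\Big(1+\eta\big(p_1+\ep p_2+O(\ep^2)\big)\Big),\label{qexp}\\
T_n(x)&=e^{-x}\Big(1+\eta\big(P_1+\ep P_2+O(\ep^2)\big)\Big).\label{Texp}
\end{align}
\end{lemma}

\noindent{\bf Proof.}~~Since $g_ng_n'=\partial_xu$, we have
$-T_n'=n\phi(g_n)g_n'=b_ne^{-u}\,\partial_xu/g_n=e^{-x}e^{L}$, where
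\[
L=x-u+\log\partial_xu-\tfrac12\log(1+2\ep u).
\]
For $t\ne2$, \eqref{u} gives
$x-u=\ep\frac{t-2}2x^2+\ep^2\frac{(1-t)(t-2)}3x^3+O(\ep^3)$, and so
\[
L=x-u+\tfrac{1-t}{t}\log(1+t\ep x)
 =\ep p_1+\ep^2(1-t)\big(\tfrac{t-2}3x^3-\tfrac t2x^2\big)+O(\ep^3).
\]
Adding $\frac12p_1^2$ to the coefficient of $\ep^2$ gives $p_2$. Thus
$e^L=1+\ep p_1+\ep^2p_2+O(\ep^3)$.

For $t=2$ we have $x-u=\ep(1+x)$ and $\partial_xu=1-\ep$. Expanding the two
logarithms, and then inserting $u=x-\ep(1+x)$, we get
\[
L=\ep(x-u)+\ep^2\big(u^2-\tfrac12\big)-\ep^3\big(\tfrac43u^3+\tfrac13\big)+O(\ep^4)
 =\ep^2p_1+\ep^3p_2+O(\ep^4).
\]
Here $e^L=1+L+O(\ep^4)$. This proves \eqref{qexp} in both cases.

By Lemma \ref{lem1} and uniqueness of asymptotic expansions, the coefficients of
$e^xT_n$ are polynomials which the map $Q\mapsto Q-Q'$ sends to the coefficients
of $-e^xT_n'$. This linear map is injective on polynomials, because it preserves
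the leading term. It sends $1$ to $1$, and the lists in Section \ref{sec2} show
that
\[
P_1-P_1'=p_1,\qquad P_2-P_2'=p_2 .
\]
(For $t\ne2$, the coefficients of $x^2$ and $x^3$ in the second identity read
$3-(2-t)(2t+1)=(1-t)(1-2t)$ and $(2-t)(2t+1)-3(t-2)^2=5(1-t)(t-2)$. All other
coefficients are immediate.) Therefore \eqref{qexp} implies \eqref{Texp}. \qed

\medskip
\noindent{\bf Proof of Theorems \ref{thm1} and \ref{thm2}.}~~Let
$F_n(x)=\pk{|M_n|^t\le c_nx+d_n}$. By the symmetry of the normal law,
\begin{align*}
F_n&=\Phi(g_n)^n-\Phi(-g_n)^n=(1-T_n/n)^n-(T_n/n)^n,\\
F_n'&=-T_n'\big((1-T_n/n)^{n-1}+(T_n/n)^{n-1}\big).
\end{align*}
Since $T_n$ and $T_n'$ are $O(1)$, it follows that
\begin{equation}\label{poisson}
F_n=e^{-T_n}+O(1/n),\qquad F_n'=-T_n'e^{-T_n}+O(1/n).
\end{equation}
These errors are negligible, because $1/n=\phi(b_n)/b_n=O(\ep^m)$ for every $m$
and $\Lambda'$ is bounded away from zero on $J$. Using \eqref{Texp}, the relation
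$\eta=\ep\,\I{t\ne2}+O(\ep^2)$ and the definitions \eqref{k}, we obtain
\begin{align}
e^{-T_n(x)}&=\Lambda(x)\exp\Big(-\eta e^{-x}\big(P_1+\ep P_2+O(\ep^2)\big)\Big)
\notag\\
&=\Lambda(x)\Big(1+\eta e^{-x}\big(k_1+\ep k_2+O(\ep^2)\big)\Big).\label{final}
\end{align}
As $\Lambda'(x)=e^{-x}\Lambda(x)$, this proves Theorem \ref{thm1}. Multiplying
\eqref{final} by \eqref{qexp} gives
\[
-T_n'(x)e^{-T_n(x)}=\Lambda'(x)\Big(1+\eta\big(p_1+e^{-x}k_1
+\ep(p_2+e^{-x}k_2)+\eta e^{-x}p_1k_1+O(\ep^2)\big)\Big).
\]
By \eqref{tau} and the same relation for $\eta$, the inner bracket is
$\varpi+\ep\tau+O(\ep^2)$. This proves Theorem \ref{thm2}. \qed

\end{document}
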